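# How far can extreme risk measures be extrapolated under a monotone auxiliary function?

Claude

*Autonomous unpublished manuscript*

**Abstract**

El Methni, Gardes and Girard extrapolate the Regression Conditional Tail Moment of a heavy-tailed loss to a level $\beta_n$ beyond the sample. They assume that its Karamata auxiliary function is ultimately monotone and decays fast enough. We determine what monotonicity allows without any decay rate. The covariate has dimension $p\ge0$ and a density locally bounded away from zero and infinity, and the conditional log-quantiles satisfy a Lipschitz condition.

If $n\beta_n\to0$, no estimator is consistent for all such distributions. Suppose, however, that $\log(1/(n\beta_n))$ is a nonnegative, concave and sublinear function of $\log n$. Then consistency along a distribution-dependent set of sample sizes of logarithmic density one is possible if and only if $\log(1/(n\beta_n))=O(\sqrt{\log n})$. For concave sublinear levels of this kind, we also find the minimax absolute log-error, averaged logarithmically over sample sizes, with its exact constant. Here the local index of the tail moment is monotone in a given compact subinterval of $(0,1)$. If this interval lies below $1/2$, the estimator of El Methni, Gardes and Girard attains the bound with a universal tuning. A variant attains it for every interval.

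**Keywords:** Conditional Tail Moment, Extrapolation, Heavy-tailed distributions, Minimax lower bound, Shape constraint, Weissman estimator.

**AMS subject classification:** 62G32, 62C20, 62G05.

## 1 Introduction

Risk measures are often needed at return periods longer than the available record. El Methni, Gardes and Girard [11] treat several of them at once through the Regression Conditional Tail Moment (RCTM), the moment of order $a$ of the loss above its Value-at-Risk, given a covariate value $x\in\mathbb R^p$. They estimate it by kernel smoothing at a level $\alpha_n$ inside the sample. They then move to a smaller level $\beta_n$ by Weissman's method [21].

Their extrapolation theorem makes two assumptions on the auxiliary function $\varepsilon_a$ in the Karamata representation of the RCTM. One is a shape constraint, their condition (F.3): $|\varepsilon_a|$ is ultimately non-increasing (see also [6]). It says that the ratio of the tail moment to the $a$-th power of the Value-at-Risk is ultimately monotone in the level. The other is a rate condition, $\sqrt{nh^p\alpha_n}\,\varepsilon_a(1/\alpha_n|x)\to0$, where $h$ is the bandwidth. (It is printed with $1/\beta_n$, but the monotonicity argument of [11, Lemma 2] gives a bound at $1/\alpha_n$.) Since $\varepsilon_a$ may vanish arbitrarily slowly, the theorem gives no range of levels valid under the shape constraint alone.

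The closest work on the range of extrapolation is that of Albert, Dutfoy and Girard [1]. Under additional regular variation assumptions, they characterize when the deterministic error of specific quantile approximations vanishes; see also de Valk [7]. Lower bounds for all estimators are known for the tail index [5, 8, 9, 14] and for extreme quantiles [18], over classes defined by a decay rate for the departure from a Pareto tail. Adaptive tail index estimation without such a rate is studied in [17], and worst-case bounds under convexity of the density in [16]. To our knowledge, neither the attainable range nor the attainable accuracy under (F.3) has been determined.

Our first contribution is an exact minimax risk. We work under a Lipschitz condition in the covariate, at levels such that $\log(1/(n\beta_n))$ is nonnegative, concave and sublinear in $\log n$. We average the absolute log-error over $\sqrt N<n\le N$ with weights proportional to $1/n$. If the local index of the RCTM is monotone in a compact subinterval of $(0,1)$ of length $V$, the minimax risk is equivalent to
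$$
\frac{V}{\log N}\left(\log\frac{(\log N)^{2p+2}}{N\beta_N}\right)^2 .
$$
When the interval lies below $1/2$, a suitably tuned estimator of [11] attains this value, so that it cannot be improved even by a constant factor. Our second contribution concerns a fixed distribution. In the same setting, return periods up to $n\exp\{O(\sqrt{\log n})\}$ can be reached for almost all sample sizes, in the sense of logarithmic density. No estimator goes further for every distribution. Third, we show that the exceptional sample sizes cannot be removed.

Several ideas come from elsewhere. Fitting the local rather than the limiting index is the principle of penultimate approximation [13], and cancellation between the two biases of Weissman's estimator is exploited in [2]. That a bounded monotone function varies little at most locations is the idea of Borel's growth lemma. Prediction at a random time is studied in [10, 19]. The lower bounds use Assouad's method [20, Chapter 2] and the passage to a single distribution by an infinite product prior, as in [3].

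Section 2 sets out the problem and the estimators, and Section 3 states the theorems. Section 4 applies them to other risk measures and other estimators. The Appendix contains all proofs.

## 2 Extrapolated tail moments: definition and estimation

### 2.1 The logarithmic scale

Let $(X_i,Y_i)$, $i\ge1$, be independent with the same distribution $P$ as $(X,Y)\in\mathbb R^p\times(0,\infty)$, and let $g$ be the density of $X$. The case $p=0$ means that there is no covariate. Fix $x\in\mathbb R^p$ and $a>0$. Write $\mathrm{RVaR}(\beta|z)$ for the upper $\beta$-quantile of $Y$ given $X=z$, and
$$
\mathrm{RCTM}_a(\beta|x)=\frac1\beta\int_0^\beta \mathrm{RVaR}^a(u|x)\,du .
$$
This equals $\mathbb E(Y^a\,|\,Y>\mathrm{RVaR}(\beta|x),X=x)$ when there is no atom at the quantile. Put
$$
q(s|z)=a\log \mathrm{RVaR}(e^{-s}|z),\qquad m(s)=\log \mathrm{RCTM}_a(e^{-s}|x)=\log\int_0^\infty e^{q(s+v|x)-v}\,dv. \tag{1}
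$$
If $m$ is finite and $q(\cdot|x)$ is continuous, then $m$ has a continuous derivative $\lambda$, which we call the *local index*. Differentiating $e^{m(s)-s}=\int_s^\infty e^{q(u|x)-u}du$ gives
$$
q(s|x)=m(s)+\log(1-\lambda(s)),\qquad 0\le\lambda(s)<1. \tag{2}
$$
For a heavy tail with index $\gamma(x)<1/a$, Karamata's theorem [4] shows that $\lambda(s)\to a\gamma(x)$. In the notation of [11],
$$
\lambda(s)=a\gamma(x)+\varepsilon_a(e^s|x).
$$

### 2.2 Extreme levels and averaged risk

Unless stated otherwise, the levels satisfy the following condition.

**(B)** $\beta_n=n^{-1}e^{-L(\log n)}$, where $L:[0,\infty)\to[0,\infty)$ is concave and $L(s)=o(s)$ as $s\to\infty$.

For $n\ge3$, set
$$
\sigma_n=\log(1/\beta_n),\qquad b_n=\log n-(2p+2)\log\log n,\qquad \Lambda_n=\sigma_n-b_n=\log\frac{(\log n)^{2p+2}}{n\beta_n}.
$$
An *estimator* is a sequence $\hat m=(\hat m_n)$, where $\hat m_n$ is a measurable function of the first $n$ observations. It estimates $m(\sigma_n)=\log\mathrm{RCTM}_a(\beta_n|x)$. Thus $\hat m_n-m(\sigma_n)\to0$ means that the relative error on the RCTM vanishes. The averaged risk is
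$$
\mathcal R_N(\hat m,P)=\frac{2}{\log N}\sum_{\sqrt N<n\le N}\frac1n\,\mathbb E\,|\hat m_n-m(\sigma_n)| .
$$
The weights sum to $1+o(1)$ and give asymptotically equal mass to each doubling of the sample size. The *logarithmic density* of $A\subset\mathbb N$ is the limit of $(\log N)^{-1}\sum_{n\in A,\,n\le N}1/n$. The upper logarithmic density is the corresponding upper limit.

### 2.3 Estimators

We use the tuning
$$
h_n=(\log n)^{-2},\qquad k=k_n=\lceil(\log n)^2\rceil .
$$
Let $Y_{(1)}\ge\dots\ge Y_{(M)}$ be the responses whose covariates fall in the ball $B(x,h_n)$. The local Hill [15] and Weissman [21] statistics are
$$
\hat\lambda_n=\frac ak\sum_{i=1}^k\log\frac{Y_{(i)}}{Y_{(k+1)}},\qquad \hat q_n=a\log Y_{(k+1)}+\hat\lambda_n\log\frac{k}{M\beta_n}.
$$
Define
$$
\hat m^W_n=\hat q_n+\log\left(\frac1k\sum_{i=1}^k\frac{Y_{(i)}^a}{Y_{(k+1)}^a}\right),\qquad \tilde m_n=\hat q_n-\log\max(1-\hat\lambda_n,1/k).
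$$
All four statistics are set to zero if $M\le k$.

Up to the convention for an empirical quantile at a jump, $\exp(\hat m_n^W)$ is the extrapolated estimator of [11] with the uniform kernel, $\alpha_n=k/M$ and the local Hill estimator. The variant $\tilde m_n$ replaces the empirical moment by Karamata's approximation, a familiar device (see for instance [12]).

## 3 Main results

We consider three assumptions.

**(A.1)** The survival function of $Y$ given $X=x$ is regularly varying with index $-1/\gamma(x)$, where $0<a\gamma(x)<1$, and $q(\cdot|x)$ is continuous on $[0,\infty)$.

**(A.2)** $|\varepsilon_a(\cdot|x)|$ is ultimately non-increasing.

**(A.3)** For some $c\ge2$, we have $|q(0|x)|\le c$ and, for all $z\in B(x,1/c)$ and $s>0$,
$$
1/c\le g(z)\le c,\qquad |q(s|z)-q(s|x)|\le c(1+s)\|z-x\| .
$$

Since $\varepsilon_a$ is continuous and tends to zero, (A.2) says that $\lambda$ is ultimately monotone. Condition (A.3) takes the place of the oscillation condition of [11], and its factor $1+s$ allows a Lipschitz tail index. The conditions at $s=0$ keep $Y$ away from zero. One may replace $Y$ by $\max(Y,1)$ for this purpose, without changing the risk measures at small levels.

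Let $\mathcal P$ be the set of distributions satisfying (A.1)–(A.3). For uniform statements, fix $c\ge2$ and an interval
$$
I=[\lambda_-,\lambda_+]\subset(0,1),\qquad V=\lambda_+-\lambda_->0 .
$$
Let $\mathcal P_I\subset\mathcal P$ consist of the distributions that satisfy (A.3) with this $c$ and whose local index is monotone on $[0,\infty)$ with values in $I$. All our lower bounds use distributions that also satisfy conditions (F.1)–(F.3) and (L) of [11], at every covariate value and every admissible order.

**Theorem 1** *Suppose* **(B)** *holds. As $N\to\infty$,*
$$
\inf_{\hat m}\sup_{P\in\mathcal P_I}\mathcal R_N(\hat m,P)\ \sim\ \sup_{P\in\mathcal P_I}\mathcal R_N(\tilde m,P)\ \sim\ \frac{V\Lambda_N^2}{\log N}.
$$
*If $\lambda_+<1/2$, the same holds with $\hat m^W$ in place of $\tilde m$.*

The estimators in the infimum may depend on $N$, $I$ and $c$, whereas $\tilde m$ and $\hat m^W$ use none of them. For $\beta_n=1/n$, the minimax risk is equivalent to $4(p+1)^2V(\log\log N)^2/\log N$. For $\beta_n=n^{-1}\exp(-t\sqrt{\log n})$ with $t>0$, it converges to $Vt^2$.

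The exponent $2p+2$ reflects (A.3). In the least favourable distributions, the local index moves by steps of size roughly $1/\log n$ when $\beta_n=1/n$. Each step first appears only in a ball of radius roughly $(\log n)^{-2}$. About $(\log n)^{2p+2}$ observations must exceed its level before it can be detected.

For a fixed distribution the error is of smaller order at most sample sizes, but no faster rate can be guaranteed.

**Theorem 2** *Suppose* **(B)** *holds.*

(i) *For every $P\in\mathcal P$, there is a set of logarithmic density one along which*
$$
\mathbb E\,|\tilde m_n-m(\sigma_n)|=o(\Lambda_n^2/\log n).
$$
*If $a\gamma(x)<1/2$, the same holds for $\hat m^W$.*

(ii) *For every estimator $\hat m$ and every positive sequence $\zeta_n\to0$, there are $P\in\mathcal P_I$ and a set of upper logarithmic density one along which*
$$
\mathbb P\left(|\hat m_n-m(\sigma_n)|>\zeta_n\Lambda_n^2/\log n\right)\to1 .
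$$

The same arguments locate the limit of extrapolation, including the boundary case.

**Corollary 1** *Suppose* **(B)** *holds.*

(i) *If $L(s)=O(\sqrt s)$, then for every $P\in\mathcal P$, $\tilde m_n-m(\sigma_n)\to0$ in probability along a set of logarithmic density one.*

(ii) *Otherwise, for every estimator there is $P\in\mathcal P_I$ such that $|\hat m_n-m(\sigma_n)|\to\infty$ in probability along a set of upper logarithmic density one. This conclusion also holds for any smaller sequence of levels, and in particular for $n^{-1-\epsilon}$ with $\epsilon>0$.*

In (i), the auxiliary function may decay arbitrarily slowly. The last theorem explains the role of logarithmic density: the exceptional set cannot be taken finite, or even of natural density zero.

**Theorem 3** *Let $(\beta_n)$ be any sequence in $(0,1)$ with $n\beta_n\to0$. For every estimator there is $P\in\mathcal P_I$ such that $|\hat m_n-m(\sigma_n)|\to\infty$ in probability along a set of upper natural density one.*

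## 4 Application: other risk measures and other estimators

### 4.1 Value-at-Risk and related measures

By (2), $a\log\mathrm{RVaR}(\beta_n|x)=m(\sigma_n)+\log(1-\lambda(\sigma_n))$. For $a=1$, two more measures considered in [11] have the same structure. They are the Conditional Value-at-Risk with weight $w\in[0,1]$ and the Stop-loss Premium:
$$
\mathrm{RCVaR}_w(\beta_n|x)=e^{m(\sigma_n)}(1-w\lambda(\sigma_n)),\qquad \mathrm{RSP}(\beta_n|x)=\beta_ne^{m(\sigma_n)}\lambda(\sigma_n).
$$
All three are covered by the next result.

**Corollary 2** *Suppose* **(B)** *holds and $\Psi$ is Lipschitz on $I$. The minimax averaged risk over $\mathcal P_I$ for estimating $m(\sigma_n)+\Psi(\lambda(\sigma_n))$ is equivalent to $V\Lambda_N^2/\log N$. For $a\log\mathrm{RVaR}(\beta_n|x)$, it is attained by $\hat q_n$.*

With $p=0$, this is an exact minimax property of the classical Weissman estimator based on $\lceil(\log n)^2\rceil$ order statistics.

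### 4.2 Protecting a faster estimator

When $\varepsilon_a$ decays polynomially, a larger $k$ gives much faster rates. These need not be given up.

**Corollary 3** *Suppose* **(B)** *holds. Let $\bar m$ be any estimator, and let $m_n^*$ be the projection of $\bar m_n$ on the interval with centre $\tilde m_n$ and half-length $\Lambda_n^{3/2}/\log n$. Then Theorems 1 and 2(i) hold with $m^*$ in place of $\tilde m$. Moreover, $\mathbb P(m_n^*=\bar m_n)\to1$ for every $P\in\mathcal P$ such that*
$$
\varepsilon_a(y|x)=O(1/\log y)\quad\text{and}\quad\bar m_n-m(\sigma_n)=O_{\mathbb P}(\Lambda_n/\log n).
$$

At such distributions, $m^*$ inherits any limit law of $\bar m$.

## 5 Appendix: Proofs

### 5.1 Preliminary results

Under (B), $L$ is non-decreasing, its right derivative is at most $L(s)/s$, and $L(\epsilon s)\ge\epsilon L(s)$ for $\epsilon\in(0,1)$. Hence
$$
\sigma_n-\sigma_{n-1}\ge1/n,\qquad \sigma_n-\sigma_{n-1}\sim1/n, \tag{3}
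$$
and, for fixed $\epsilon\in(0,1)$ and large $N$,
$$
\epsilon\Lambda_N\le\Lambda_n\le\Lambda_N\qquad(N^\epsilon<n\le N). \tag{4}
$$
Also $2\log\log N\le\Lambda_N=o(\log N)$.

Under (A.1), $\lambda$ is bounded by some $\bar\lambda<1$. In Lemma 1 and Proposition 1, the constants $C$ and the meaning of "large" depend only on $p$, $c$, $L$, $\bar\lambda$, and on $\epsilon$ and $\lambda_*$ where these appear. Put
$$
D(t)=\sup_{u\ge0}\frac{|\lambda(u)-\lambda(t)|}{(1+|u-t|)^2},\qquad \eta_n=D(b_n)+\frac1{\log n}.
$$
The first lemma shows that the estimators follow the tangent to $m$ at $b_n$.

**Lemma 1** *Suppose* **(A.1)**, **(A.3)** *and* **(B)** *hold, and let $n$ be large.*

(i) *We have $\mathbb E|\hat\lambda_n-\lambda(b_n)|\le C\eta_n$ and $\mathbb E|\hat q_n-q(b_n|x)-\lambda(b_n)\Lambda_n|\le C\Lambda_n\eta_n$.*

(ii) *We have $\mathbb E|\tilde m_n-m(b_n)-\lambda(b_n)\Lambda_n|\le C\Lambda_n\eta_n$. The same holds for $\hat m_n^W$ if $\lambda(b_n)\le\lambda_*<1/2$.*

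**Proof.** Write $b=b_n$, $h=h_n$ and $\eta=\eta_n$. We may assume that $a\log Y_i=q(E_i|X_i)$, where the $E_i$ are independent standard exponential variables, independent of the covariates. By (2),
$$
0\le q(u'|x)-q(u|x)\le\bar\lambda(u'-u)+C\qquad(0\le u\le u'). \tag{5}
$$

The variable $M$ is binomial, with mean of exact order $nh^p$. By Chebyshev's inequality, the event $G=\{|M-\mathbb EM|\le\mathbb EM/2\}$ fails with probability at most $C(\log n)^{2p}/n$. By (5) and (A.3), every error in the statement is at most $C(1+\max_{i\le n}E_i)\log n$. The complement of $G$ therefore contributes at most $C(\log n)^{2p+2}/n\le C\eta$ to each expectation. From now on we condition on the covariates and work on $G$. There $M>k$, and $t=\log(M/k)$ satisfies $|t-b|\le C$.

Let $E_{(1)}\ge\dots\ge E_{(M)}$ be the exponential variables attached to the ball. Put $E_*=E_{(k+1)}$ and $Z_i=E_{(i)}-E_*$ for $i\le k$. By Rényi's representation, the $Z_i$ form an ordered standard exponential sample independent of $E_*$. Moreover, $E_*$ is a sum of independent exponential variables with means $1/j$, $k<j\le M$. Its mean is within $1/k$ of $t$, its variance is at most $1/k$, and
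$$
\mathbb Ee^{E_*}=M/k,\qquad \mathbb Ee^{-E_*}=(k+1)/(M+1).
$$
Since $k^{-1/2}\le\eta$,
$$
\mathbb E|E_*-t|\le2\eta,\qquad \mathbb Ee^{|E_*-b|}\le C. \tag{6}
$$

The infimum and the supremum of $q(\cdot|z)$ over $z\in B(x,h)$ are non-decreasing functions. Their values at $E_{(i)}$ thus enclose $a\log Y_{(i)}$, and (A.3) gives
$$
|a\log Y_{(i)}-q(E_{(i)}|x)|\le ch(1+E_{(i)}). \tag{7}
$$
Let $\ell(u)=q(b|x)+\lambda(b)(u-b)$. By (2),
$$
|q(u|x)-\ell(u)|\le\left|\int_b^u(\lambda(v)-\lambda(b))\,dv\right|+\frac{|\lambda(u)-\lambda(b)|}{1-\bar\lambda}\le CD(b)(1+|u-b|)^3 .
$$
As $h(1+b)\le C/\log n$, we obtain
$$
a\log Y_{(i)}=\ell(E_{(i)})+e_i,\qquad |e_i|\le C\eta\,(1+|E_{(i)}-b|)^3. \tag{8}
$$

**(i)** By (6) and (8), $|e_{k+1}|$ and $k^{-1}\sum_{i\le k}|e_i|$ have mean at most $C\eta$. Now
$$
\hat\lambda_n-\lambda(b)=\frac{\lambda(b)}k\sum_{i\le k}(Z_i-1)+\frac1k\sum_{i\le k}(e_i-e_{k+1}),
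$$
$$
\hat q_n-\ell(\sigma_n)=\lambda(b)(E_*-t)+e_{k+1}+(\hat\lambda_n-\lambda(b))(\sigma_n-t).
$$
Both bounds follow, since $|\sigma_n-t|\le\Lambda_n+C$.

**(ii)** By (i) and (2), it suffices to show that the term added to $\hat q_n$ is within $C\Lambda_n\eta$ of $-\log(1-\lambda(b))$ in mean. Distinguishing whether or not $|\hat\lambda_n-\lambda(b)|\le(1-\bar\lambda)/2$ gives
$$
|\log\max(1-\hat\lambda_n,1/k)-\log(1-\lambda(b))|\le C|\hat\lambda_n-\lambda(b)|\log k .
$$
Since $\log k\le C\Lambda_n$, this settles the case of $\tilde m_n$.

For $\hat m_n^W$, let $w_i=a\log(Y_{(i)}/Y_{(k+1)})=\lambda(b)Z_i+e_i-e_{k+1}$. By (5) and (7), for large $n$ both $w_i$ and $\lambda(b)Z_i$ are at most $C+(1+\bar\lambda)Z_i/2+|E_*-b|/2$. Hence
$$
|e^{w_i}-e^{\lambda(b)Z_i}|\le C\eta\,(1+Z_i)^3e^{(1+\bar\lambda)Z_i/2}\,(1+|E_*-b|)^3e^{|E_*-b|/2}.
$$
By independence and (6), the average of the right-hand side over $i\le k$ has mean at most $C\eta$. Furthermore, $k^{-1}\sum_{i\le k}e^{\lambda(b)Z_i}$ has mean $1/(1-\lambda(b))$ and variance at most $1/(k(1-2\lambda_*))$. Thus
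$$
\mathbb E\left|\frac1k\sum_{i\le k}e^{w_i}-\frac1{1-\lambda(b)}\right|\le C\eta .
$$
Both terms are at least one, and the logarithm is 1-Lipschitz on $[1,\infty)$. ■

Summing over sample sizes gives the upper bound with its constant.

**Proposition 1** *Suppose* **(A.1)**, **(A.3)** *and* **(B)** *hold. Let $\epsilon\in(0,1)$, let $N$ be large, and suppose that $\lambda$ is monotone on $[\frac\epsilon2\log N,\infty)$ with total variation $V_N$ there. With sums over $N^\epsilon<n\le N$,*
$$
\sum\frac{\eta_n}n\le C,\qquad \sum\frac{|\lambda(\sigma_n)-\lambda(b_n)|}n\le\Lambda_N+1, \tag{9}
$$
$$
\sum\frac{|m(\sigma_n)-m(b_n)-\lambda(b_n)\Lambda_n|}n\le\frac{V_N}2(\Lambda_N+1)^2. \tag{10}
$$
*Consequently,*
$$
\sum\frac1n\,\mathbb E|\tilde m_n-m(\sigma_n)|\le\frac{V_N}2\Lambda_N^2+C\Lambda_N. \tag{11}
$$
*This also holds for $\hat m^W$ if $\lambda(b_n)\le\lambda_*<1/2$ for all these $n$.*

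**Proof.** Let $s_0=\frac\epsilon2\log N$, and let $\mu=|d\lambda|$ on $[s_0,\infty)$. Its mass is $V_N\le1$. In the range of summation, $b_n-s_0\ge\frac13\log n$. Treating $u\ge s_0$ and $u<s_0$ separately in the definition of $D$ gives
$$
D(b_n)\le\int\frac{\mu(dv)}{(1+|v-b_n|)^2}+\frac{9}{(\log n)^2}.
$$
Since $b_n-b_{n-1}\ge1/(2n)$, comparison with an integral gives $\sum n^{-1}(1+|v-b_n|)^{-2}\le C$ for every $v$. Also $\sum(n\log n)^{-1}\le C$. This proves the first bound in (9).

Next, Taylor's formula yields
$$
|m(\sigma_n)-m(b_n)-\lambda(b_n)\Lambda_n|=\int_{b_n}^{\sigma_n}(\sigma_n-v)\,\mu(dv),
$$
and $|\lambda(\sigma_n)-\lambda(b_n)|=\mu([b_n,\sigma_n])$. Fix $v$, and consider the $n$ with $b_n\le v\le\sigma_n$. By (3) and (4), their intervals $(\sigma_n-1/n,\sigma_n]$ are disjoint and lie in $[v-1,v+\Lambda_N]$. Summing over these $n$,
$$
\sum\frac1n\le\Lambda_N+1,\qquad \sum\frac{\sigma_n-v}n\le\int_{-1}^{\Lambda_N}(u+1)\,du=\frac{(\Lambda_N+1)^2}2 .
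$$
Integration with respect to $\mu$ completes (9) and proves (10). Lemma 1(ii) then gives (11). ■

We turn to the distributions used in the lower bounds. Fix a bounded Lipschitz density $g$ satisfying (A.3); one exists because $c\ge2$. Let
$$
r(s)=\int_0^1(s-v)_+\,6v(1-v)\,dv .
$$
This function is convex and twice continuously differentiable. It vanishes for $s\le0$ and equals $s-1/2$ for $s\ge1$. Moreover $r(s)\ge(s-1/2)_+$, $0\le r'\le1$ and $0\le r''\le2$.

A *perturbation* has a site $u_j\ge0$, a size $\delta_j>0$, a delay $\tau_j\ge0$, a radius $\rho_j>0$ and a weight $\kappa_j\in(0,1)$. With $\psi_j(z)=(1-\|z-x\|/\rho_j)_+$, its profile is
$$
\Delta_j(s|z)=\psi_j(z)\big[(1-\kappa_j)\,r(s-u_j)+\kappa_j\,r(s-u_j-\tau_j/\kappa_j)\big]+(1-\psi_j(z))\,r(s-u_j-\tau_j).
$$
At $x$, the slope starts to rise at $u_j$. Outside $B(x,\rho_j)$, it starts only at $u_j+\tau_j$. The two profiles have the same mean delay, so they merge again while both remain convex.

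Take a finite family of perturbations, or a countable one with $u_j\to\infty$. Call $\theta=(\theta_j)$ *admissible* if $0\le\theta_j\le1$ and $\sum_j\theta_j\delta_j\le V$. Define $P_\theta$ by $X\sim g$ and $a\log Y=q_\theta(E|X)$, where $E$ is an independent standard exponential variable and
$$
q_\theta(s|z)=\lambda_-s+\sum_j\theta_j\delta_j\Delta_j(s|z).
$$
Let $m_\theta$ be the corresponding function (1), and set
$$
\Gamma_j(s)=(1-\kappa_j)\delta_j(s-u_j-1/2)_+,\qquad d_{n,j}=C_0\,\delta_j\left\{ne^{-u_j}(\rho_j^p+e^{-\tau_j})\right\}^{1/2}.
$$

**Lemma 2** *There is a constant $C_0$, depending only on $p$, $g$ and $I$, such that the following hold for admissible $\theta,\theta'$.*

(i) *$P_\theta$ satisfies (F.1)–(F.3) and (L) of [11]. It meets all the requirements of $\mathcal P_I$, except possibly the Lipschitz bound on $q$.*

(ii) *If $\theta$ and $\theta'$ differ only in coordinate $j$, then*
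$$
|m_\theta(s)-m_{\theta'}(s)|\ge|\theta_j-\theta_j'|\,\Gamma_j(s),\qquad \mathrm{TV}(P_\theta^{\otimes n},P_{\theta'}^{\otimes n})\le d_{n,j}.
$$

(iii) *Suppose that $\sum_j\delta_j\le V$, and let $\Pi$ make the $\theta_j$ independent and uniform on $[0,1]$. For every statistic $\hat m_n$, every $w>0$, and all $j,s$ with $\Gamma_j(s)>0$,*
$$
\int\mathbb P_\theta(|\hat m_n-m_\theta(s)|\le w)\,\Pi(d\theta)\le\frac{2w}{\Gamma_j(s)}+d_{n,j}.
$$

**Proof.** **(i)** For every $z$, the function $q_\theta(\cdot|z)$ vanishes at zero and satisfies $0\le q_\theta''\le2$. Its slope increases from $\lambda_-$ to $a\gamma:=\lambda_-+\sum_j\theta_j\delta_j\le\lambda_+$. The conditional distribution thus has a density and a regularly varying tail with tail index $\gamma$. By (1) and (2), for every order $a'\in(0,1/\gamma)$,
$$
\frac1{1-a'\gamma-\varepsilon_{a'}(e^s|z)}=\int_0^\infty\exp\left\{\frac{a'}a\big(q_\theta(s+v|z)-q_\theta(s|z)\big)-v\right\}dv .
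$$
The right-hand side is continuous in $s$, is non-decreasing by convexity, and tends to $1/(1-a'\gamma)$. So $\varepsilon_{a'}$ increases continuously to zero, which gives (F.2) and (F.3). For $a'=a$, the bounds on the slope show that $\lambda$ takes its values in $I$.

**(ii)** For $v\ge0$ we have $\delta_j\Delta_j(s+v|x)\ge\Gamma_j(s)$. The first claim follows from (1).

For the second, fix $z$, and put $\Delta=q_{\theta'}(\cdot|z)-q_\theta(\cdot|z)$ and $q_t=q_\theta(\cdot|z)+t\Delta$ for $t\in[0,1]$. Each $q_t$ is a bijection of $[0,\infty)$ with $q_t'\ge\lambda_-$ and $0\le q_t''\le2$. The density of $q_t(E)$ is $f_t(y)=e^{-s}/q_t'(s)$, where $s=q_t^{-1}(y)$. Therefore
$$
\partial_t\log f_t(y)=\frac{\Delta(s)-\Delta'(s)}{q_t'(s)}+\frac{q_t''(s)\Delta(s)}{q_t'(s)^2}.
$$
Let $u=u_j$ if $z\in B(x,\rho_j)$, and $u=u_j+\tau_j$ otherwise. Then $\Delta$ vanishes on $[0,u]$, and $|\Delta'|\le\delta_j$. By the Cauchy–Schwarz inequality,
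$$
\int(\sqrt{f_1}-\sqrt{f_0})^2\le\frac14\int_0^1\!\!\int(\partial_t\log f_t)^2f_t\,dy\,dt\le C\delta_j^2\int_u^\infty(1+s-u)^2e^{-s}ds\le C\delta_j^2e^{-u}.
$$
Integrating against the bounded density $g$, the squared Hellinger distance $H^2$ between $P_\theta$ and $P_{\theta'}$ is at most $C\delta_j^2e^{-u_j}(\rho_j^p+e^{-\tau_j})$. The total variation distance between the $n$-fold products is at most $(nH^2)^{1/2}$.

**(iii)** Fix all coordinates but the $j$-th, and let $\theta^0$ have $j$-th coordinate zero. By (ii), replacing $\mathbb P_\theta$ by $\mathbb P_{\theta^0}$ costs at most $d_{n,j}$. Again by (ii), for each value of $\hat m_n$, the set of $\theta_j$ such that $|\hat m_n-m_\theta(s)|\le w$ has length at most $2w/\Gamma_j(s)$. Fubini's theorem gives the result. ■

Perturbations will be grouped as follows. Let $\kappa\in(0,1/4)$. A *$\kappa$-block of scale $S$ and step $T\ge\kappa\log S$* is a finite family of perturbations whose sites lie in $[\kappa S,2S]$ and are at least $T$ apart, with
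$$
\kappa_j=\kappa,\qquad\tau_j=2p\log S,\qquad\rho_j=T^4/S^2,\qquad\delta_j\le T^2/S .
$$

**Lemma 3** *Fix $\kappa\in(0,1/4)$ and $\epsilon>0$. Every $\kappa$-block of sufficiently large scale has the following properties.*

(i) *Its contribution to $q_\theta(s|z)-q_\theta(s|x)$ vanishes for $s\notin[\kappa S,3S]$, and is at most $s\|z-x\|$ in absolute value.*

(ii) *If $3\le n\le e^S$ and $u_j\ge b_n+\kappa T$, then $d_{n,j}\le\epsilon$.*

**Proof.** Write $\tau$ and $\rho$ for the common delay and radius. Note that $T\to\infty$ with $S$, and that $\tau\le2pT/\kappa$.

**(i)** We have $\Delta_j(s|x)-\Delta_j(s|z)=(1-\psi_j(z))\,\chi(s-u_j)$, where
$$
\chi(v)=(1-\kappa)r(v)+\kappa r(v-\tau/\kappa)-r(v-\tau).
$$
By convexity and monotonicity of $r$, $0\le\chi(v)\le r(v)-r(v-\tau)\le\tau$. Also $\chi$ vanishes outside $[0,1+\tau/\kappa]$. This gives the claim on the support. It also shows that, once $T\geq1$, at most $2+2p/\kappa^2$ sites contribute at a given $s$. For $s\ge\kappa S$, each contributes at most
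$$
\frac{\delta_j\tau}{\rho}\|z-x\|\le\frac{S\tau}{T^2}\|z-x\|\le\frac{2p}{\kappa^2T}\,s\|z-x\| .
$$
The claim follows for large $T$.

**(ii)** Since $\log n\le S$, we have $nS^{-2p-2}\le e^{b_n}$. Hence
$$
d_{n,j}^2\le2C_0^2T^{4p+4}e^{b_n-u_j}\le2C_0^2T^{4p+4}e^{-\kappa T},
$$
which tends to zero as $T\to\infty$. ■

A sequence of blocks produces one distribution that is difficult at most sample sizes up to arbitrarily large scales.

**Proposition 2** *Suppose* **(B)** *holds. Let $\sigma_n'\ge\sigma_n$, and let $\zeta_n>0$ satisfy*
$$
\liminf_{N\to\infty}\ \max_{N^\epsilon<n\le N}\zeta_n=0\quad\text{for every }\epsilon\in(0,1). \tag{12}
$$
*For every estimator $\hat m$, there are $P\in\mathcal P_I$ and a set of upper logarithmic density one along which $\zeta_n\to0$ and*
$$
\mathbb P\left(|\hat m_n-m(\sigma_n')|>\zeta_n\Lambda_n^2/\log n\right)\to1 .
$$

**Proof.** We build one block for each $i\ge1$. Its weight is $\kappa=2^{-i-2}$ and its scale is $S=\log N$, where $N=N_i$ is chosen below. Its step is $T=\kappa\Lambda_N/2\ge\kappa\log S$. Its sites are the multiples of $T$ in $[\kappa S,2S]$, and their common size is $\delta=\kappa VT/S$. For large $N$ this is a $\kappa$-block. Its sizes sum to at most $2\kappa V$, so the total over all blocks is at most $V$.

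Let $W_i=\{n:N^{2\kappa}<n\le N\}$. By (4), (12) and Lemma 3, the $N_i$ can be chosen successively so large that:

- $T\ge1$, and $\kappa S>3\log N_{i-1}$ if $i>1$;
- Lemma 3 applies with $\epsilon=\kappa^2/2$;
- for all $n\in W_i$, we have $\Lambda_n\ge4T$, $[b_n,b_n+2T]\subset[\kappa S,2S]$ and $\zeta_n\le\kappa^6V/8$.

The intervals $[\kappa S,3S]$ of different blocks are disjoint. By Lemmas 2(i) and 3(i), $P_\theta\in\mathcal P_I$ for every $\theta$ with coordinates in $[0,1]$.

For $n\in W_i$, choose a site $u_j\in[b_n+T,b_n+2T)$. Then $d_{n,j}\le\kappa^2/2$, and
$$
\Gamma_j(\sigma_n')\ge(1-\kappa)\delta(2T-1/2)\ge\delta T=\frac{\kappa^3V\Lambda_N^2}{4S}.
$$
Put $w_n=\zeta_n\Lambda_n^2/\log n$, so that $w_n\le\zeta_n\Lambda_N^2/(2\kappa S)$. Let $\pi_n(\theta)=\mathbb P_\theta(|\hat m_n-m_\theta(\sigma_n')|\le w_n)$. Lemma 2(iii) gives
$$
\int\pi_n\,d\Pi\le\frac{4\zeta_n}{\kappa^4V}+\frac{\kappa^2}2\le\kappa^2 .
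$$
Let $B_i(\theta)=\{n\in W_i:\pi_n(\theta)>2^{-i-2}\}$. By Markov's inequality,
$$
\int\frac1{\log N_i}\sum_{n\in B_i(\theta)}\frac1n\ \Pi(d\theta)\le2^{-i-2}.
$$
These bounds are summable, so the integrand tends to zero for $\Pi$-almost every $\theta$. For such a $\theta$, the set $\bigcup_i(W_i\setminus B_i(\theta))$ has upper logarithmic density one. Both $\pi_n(\theta)$ and $\zeta_n$ tend to zero along it. ■

### 5.2 Proofs of main results

**Proof of Theorem 1.** The upper bounds follow from (11) with $\epsilon=1/2$, $\bar\lambda=\lambda_+$ and $V_N\le V$. For $\hat m^W$, take $\lambda_*=\lambda_+$.

For the lower bound, fix $\kappa\in(0,1/4)$ and set
$$
S=\log N,\qquad T=(1-2\kappa)\Lambda_N,\qquad J=\lfloor\kappa S/T\rfloor,\qquad\delta=2(1-\kappa)V/J .
$$
Then $J\to\infty$ and $\delta=O(T/S)$. Take the sites
$$
u_j=(1-\kappa)S+L((1-\kappa)S)+(j-1)T,\qquad1\le j\le J,
$$
with common size $\delta$. For large $N$ we have $u_J+T\le\sigma_N\le2S$, and the sites define a $\kappa$-block of scale $S$ and step $T$.

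Let $\Theta$ be the set of admissible $\theta\in\{0,1\}^J$, that is, those with $\sum_j\theta_j\le J/(2(1-\kappa))$. By Lemmas 2(i) and 3(i), $P_\theta\in\mathcal P_I$ for $\theta\in\Theta$. The number of pairs $\{\theta,\theta'\}\subset\Theta$ that differ only in coordinate $j$ does not depend on $j$. By the law of large numbers, it is $(1-o(1))2^{J-1}$.

The sets $A_j=\{n:u_j<\sigma_n\le u_j+T\}$ are disjoint and contained in $(N^{1-\kappa},N]$. By (4), for $n\in A_j$,
$$
u_j-b_n\ge\Lambda_n-T\ge\kappa\Lambda_N\ge\kappa T .
$$
Lemma 3(ii) shows that $d_{n,j}\to0$, uniformly in $j$ and $n\in A_j$. For a pair as above and any estimator, the triangle inequality and Lemma 2(ii) give
$$
\mathbb E_\theta|\hat m_n-m_\theta(\sigma_n)|+\mathbb E_{\theta'}|\hat m_n-m_{\theta'}(\sigma_n)|\ge(1-d_{n,j})\,\Gamma_j(\sigma_n).
$$
By (3), uniformly in $j$,
$$
\sum_{n\in A_j}\frac{\Gamma_j(\sigma_n)}n\sim(1-\kappa)\,\delta\int_0^T(v-1/2)_+\,dv\sim(1-\kappa)\,\delta\,\frac{T^2}2 .
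$$
Therefore, uniformly over estimators,
$$
\begin{aligned}
\max_{\theta\in\Theta}\mathcal R_N(\hat m,P_\theta)&\ge\frac2S\,2^{-J}\sum_{j=1}^J\sum_{n\in A_j}\frac1n\sum_{\theta\in\Theta}\mathbb E_\theta|\hat m_n-m_\theta(\sigma_n)|\\
&\ge(1-o(1))\,\frac{J(1-\kappa)\delta T^2}{2S}\\
&=(1-o(1))(1-\kappa)^2(1-2\kappa)^2\,\frac{V\Lambda_N^2}{\log N}.
\end{aligned}
$$
Letting $N\to\infty$ and then $\kappa\to0$ completes the proof. ■

**Proof of Theorem 2.** Part (ii) is a special case of Proposition 2.

For (i), fix $P\in\mathcal P$ and let $\xi_n=\Lambda_n^{-2}(\log n)\,\mathbb E|\tilde m_n-m(\sigma_n)|$. For every $\epsilon\in(0,1)$, Proposition 1 applies for large $N$, with $V_N=|\varepsilon_a(N^{\epsilon/2}|x)|\to0$. By (4) and (11),
$$
\frac1{\log N}\sum_{N^\epsilon<n\le N}\frac{\xi_n}n\le\frac1{\epsilon^2}\left(\frac{V_N}2+\frac C{\Lambda_N}\right)\to0 .
$$
Since $\epsilon$ is arbitrary, $(\log N)^{-1}\sum_{3\le n\le N}\min(\xi_n,1)/n\to0$. Bound this last sequence by a positive sequence $\nu_N$ decreasing to zero, and let $B=\{n\geq3:\min(\xi_n,1)>\sqrt{\nu_n}\}$. Then
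$$
\frac1{\log N}\sum_{n\in B,\ n\le N}\frac1n\le\sqrt{\nu_N}\to0,
$$
and $\xi_n\to0$ outside $B$.

If $a\gamma(x)<1/2$, then $\lambda(b_n)$ is eventually below some $\lambda_*<1/2$, and the same argument applies to $\hat m^W$. ■

**Proof of Corollary 1.** If $L(s)=O(\sqrt s)$, then $\Lambda_n^2/\log n$ is bounded, and (i) follows from Theorem 2(i).

Otherwise, $\zeta_n=\sqrt{\log n}/\Lambda_n$ has lower limit zero. By (4), $\zeta_n\le\zeta_N/\epsilon$ for $N^\epsilon<n\le N$ and large $N$, so (12) holds. The threshold in Proposition 2 equals $1/\zeta_n$, which tends to infinity along the set given there. Smaller levels are covered because $\sigma_n'\ge\sigma_n$ is arbitrary. For the levels $n^{-1-\epsilon}$, take $L(s)=\min(\epsilon s,s^{3/4})$. ■

**Proof of Theorem 3.** Choose increasing integers $N_i$ such that the sets $W_i=\{n:e^{-i}N_i<n\le N_i\}$ are disjoint and $\log(1/(n\beta_n))\ge8^i+i+1$ on $W_i$. Use one perturbation for each $i\ge1$, with
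$$
u_i=\log N_i,\qquad\delta_i=2^{-i}V,\qquad\tau_i=0,\qquad\rho_i=1,\qquad\kappa_i=1/2 .
$$
Then $q_\theta$ does not depend on $z$, so $P_\theta\in\mathcal P_I$ by Lemma 2(i).

For $n\in W_i$, we have $\Gamma_i(\sigma_n)\ge4^iV/2$ and $d_{n,i}\le C2^{-i}$. By Lemma 2(iii), the probability $\pi_n(\theta)=\mathbb P_\theta(|\hat m_n-m_\theta(\sigma_n)|\le2^i)$ has $\Pi$-mean at most $C2^{-i}$. Let $B_i(\theta)=\{n\in W_i:\pi_n(\theta)>1/i\}$. The $\Pi$-mean of $|B_i(\theta)|/N_i$ is at most $Ci2^{-i}$, which is summable. So there is a $\theta$ with $|B_i(\theta)|/N_i\to0$. The set $\bigcup_i(W_i\setminus B_i(\theta))$ has upper natural density one, and the error tends to infinity in probability along it. ■

**Proof of Corollary 2.** Let $\check\lambda_n$ be the projection of $\hat\lambda_n$ on $I$. By Lemma 1(i) and (9), uniformly on $\mathcal P_I$,
$$
\sum_{\sqrt N<n\le N}\frac1n\,\mathbb E|\Psi(\check\lambda_n)-\Psi(\lambda(\sigma_n))|=O(\Lambda_N).
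$$
Adding or subtracting $\Psi(\check\lambda_n)$ turns an estimator of either target into an estimator of the other. It changes the averaged risk by $O(\Lambda_N/\log N)$, so the first claim follows from Theorem 1.

For the second claim, (2) and Lemma 1(i) give
$$
\mathbb E|\hat q_n-q(\sigma_n|x)|\le|m(\sigma_n)-m(b_n)-\lambda(b_n)\Lambda_n|+\frac{|\lambda(\sigma_n)-\lambda(b_n)|}{1-\lambda_+}+C\Lambda_n\eta_n .
$$
It remains to sum using (9) and (10). ■

**Proof of Corollary 3.** We have $|m_n^*-\tilde m_n|\le\Lambda_n^{3/2}/\log n=o(\Lambda_n^2/\log n)$. Together with (4), this proves the first claim.

If $\varepsilon_a(y|x)=O(1/\log y)$, then $|\lambda(u)-\lambda(b_n)|=O(1/\log n)$ uniformly in $u\ge b_n/2$. Hence $\eta_n=O(1/\log n)$ and $m(\sigma_n)-m(b_n)-\lambda(b_n)\Lambda_n=O(\Lambda_n/\log n)$. By Lemma 1(ii) and the assumption on $\bar m$,
$$
\tilde m_n-\bar m_n=O_{\mathbb P}(\Lambda_n/\log n).
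$$
Since $\Lambda_n\to\infty$, the projection leaves $\bar m_n$ unchanged with probability tending to one. ■
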